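# Linear Equivalence of Covariances in Wide Recurrent and Correlated Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a neural network (NN) of width $N$ with fixed random weights, two neurons typically have a covariance of order $N^{-1/2}$. These covariances have been conjectured to agree with those of a *linear* network that has the same weights and independent noise at every neuron. We prove this equivalence with an error of order one in Frobenius norm, i.e., of order $1/N$ per off-diagonal entry. For recurrent NNs in continuous time, the result holds at every coupling strength on finite time intervals, and in the stationary state at weak coupling. In discrete time we obtain the stationary formula also in the chaotic regime, up to times polynomial in $N$, allowing for dropout and discontinuous activations. For Gaussian rainbow networks, whose weight covariances depend on earlier layers, we prove the conjectured linearization at every depth.

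## 1. Introduction

As the width of a random NN grows, any fixed set of neurons becomes independent. Their covariance matrix nevertheless does not become trivial. Its $N^2$ small entries determine the principal components and the dimension of the activity (Clark et al., 2023), as well as the test error of a linear readout (Schröder et al., 2024). Computing them for a *given* set of weights is therefore a basic problem.

The same answer has been proposed in two fields: replace each neuron by a linear gain plus independent noise. For recurrent NNs this ansatz is due to Shen and Hu (2025), who supported it numerically. Clark (2026) derived it with the cavity method and Wakhloo (2026) with a large-$N$ expansion, both at the level of rigor of theoretical physics. For feed-forward NNs with dependent layers it was conjectured by Schröder et al. (2024), who proved it for up to two layers. In both settings the weights depend on the activity on which they act.

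Our starting point is an idea that Sicking et al. (2020) used for Monte Carlo dropout. They fix the weights and control the covariance of two neurons through its second moment over the weights, concluding that it vanishes. We apply this idea to the *non-linear residual* of each neuron, whose correlations turn out to be smaller by a further factor $N^{-1/2}$. With it, we (i) prove linear equivalence for recurrent NNs in continuous time (Sec. 2). (ii) Since that proof follows individual trajectories, it does not reach long times under chaos. We give a second argument that does so in discrete time (Sec. 3). (iii) We then settle the feed-forward conjecture for Gaussian rainbow networks (Sec. 4).

## 2. Theoretical Analysis of Recurrent Neural Networks

Throughout, $\langle\cdot\rangle$ averages over noise, inputs and initial states at fixed weights, and $\mathbf E$ averages over everything. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norm. Constants never depend on $N$.

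Let $J\in\mathbb R^{N\times N}$ have i.i.d. $\mathcal N(0,g^2/N)$ entries. On $I=[0,T]$ or $I=\mathbb R$ we consider

$$x=\xi+J\,\mathcal Kh,\qquad h=\phi(x),\qquad (\mathcal Kh)(t)=\int_{s\in I,\,s\le t}e^{-(t-s)}h(s)\,ds. \tag{1}$$

The activation $\phi\in C^3$ is odd and bounded, with three bounded derivatives. The $\xi_i$ are i.i.d. continuous centered Gaussian processes with bounded covariance $\Gamma$, independent of $J$. Eq. (1) contains the network $dx=(-x+J\phi(x))dt+\sigma\,dB$ with i.i.d. centered Gaussian initial state. For $\sigma=0$ this is the model of Sompolinsky et al. (1988), whose chaotic phase is $g>1$ when $\phi=\tanh$.

For a centered Gaussian process $X$ with covariance $c$, write $\Phi[c](t,s)=\mathbf E\,\phi(X(t))\phi(X(s))$. The mean-field covariance is the unique bounded solution (Appendix A.2) of

$$c=\Gamma+g^2(\mathcal K\otimes\mathcal K)\Phi[c]. \tag{2}$$

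It defines a gain $\beta(t)=\mathbf E\,\phi'(X(t))$ and a residual $f_t(u)=\phi(u)-\beta(t)u$. The process $f_t(X(t))$ has covariance $\kappa(t,s)=\Phi[c](t,s)-\beta(t)\beta(s)c(t,s)$. The equivalent linear network is

$$\tilde h=\beta\,(\xi+J\,\mathcal K\tilde h)+\zeta, \tag{3}$$

where the $\zeta_i$ are i.i.d. centered Gaussian processes with covariance $\kappa$, independent of $(J,\xi)$.

Rigorous mean-field theory, see Ben Arous and Guionnet (1995) and Moynot and Samuelides (2002), describes such networks at leading order, where correlations between neurons are zero. The following theorem identifies these correlations.

**Theorem 1.** *Fix $K>2g$ and assume one of the following.*

*(a) $I=[0,T]$, with $g$ and $T$ arbitrary.*

*(b) $I=\mathbb R$, $\xi$ is stationary, $K\|\phi'\|_\infty<1$ and $g^2(\|\phi'\|_\infty^2+\|\phi\|_\infty\|\phi''\|_\infty)<1$.*

*Then the event $\mathcal G=\{\|J\|\le K\}$ has probability $1-e^{-\Omega(N)}$, and*

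$$\sup_{t,s\in I}\ \mathbf E\Big[1_{\mathcal G}\,\big\|\langle h(t)h(s)^T\rangle-\langle\tilde h(t)\tilde h(s)^T\rangle\big\|_F^2\Big]\le C.$$

By exchangeability, the root mean square error on $\mathcal G$ is $O(1/N)$ for each off-diagonal entry and $O(N^{-1/2})$ for each diagonal entry.

Case (b) concerns the stationary solutions and covers all $g<1/2$ for $\tanh$. With $S(\omega)=\beta/(1+\mathrm i\omega)$, the cross-spectrum of Eq. (3) is then

$$\big(1-g^2|S|^2\big)\,\widehat{\Phi[c]}\;(\mathbb 1-SJ)^{-1}\big[(\mathbb 1-SJ)^{-1}\big]^\dagger,$$

which is the conjectured form.

The theorem is proven in Appendix A. All our proofs rest on one identity. Let a star denote a second run of the network with the same weights and independent noise. Then

$$\mathbf E\langle Z\rangle^2=\mathbf E[ZZ^*],\qquad \mathbf E\|\langle ab^T\rangle\|_F^2=\mathbf E[(a\cdot a^*)(b\cdot b^*)]. \tag{4}$$

This device is familiar from random projections (Diaconis and Freedman, 1984). Averaged over its incoming weights, a neuron sees two Gaussian inputs with correlation $O(N^{-1/2})$, and the residual does not transmit this correlation at first order. To account for feedback we use the two-site cavity construction of Clark et al. (2023) and Clark (2026), for which we prove error bounds.

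## 3. Long Times in the Chaotic Regime

We now consider

$$x_t=Jh_t,\qquad h_{t+1,i}=\phi(x_{t,i},\omega_{t,i}), \tag{5}$$

with i.i.d. noise variables $\omega_{t,i}$. The entries of $h_0$ are i.i.d. and symmetric in $[-1,1]$, and $J,h_0,\omega$ are independent. We require only that $\phi$ is measurable, that $|\phi|\le1$, and that $\phi(-u,\omega)$ has the law of $-\phi(u,\omega)$.

With $G\sim\mathcal N(0,1)$, define

$$V(\nu)=g^2\,\mathbf E\,\phi(\sqrt\nu G,\omega)^2,\qquad q_0=g^2\,\mathbf E h_{0,1}^2,\qquad q_{t+1}=V(q_t).$$

We assume that this scalar recursion is stable:

$$q_t>0,\qquad q_t\to q>0,\qquad |V'(q)|<1. \tag{6}$$

Provided $q_0>0$, Eq. (6) holds for sign networks and for the parallel kinetic Ising model, where $V$ is constant. It also holds for $\tanh$ units with Gaussian input noise of variance $\sigma^2$ and dropout with keep rate $p$, whenever $\sigma>0$ or $pg^2>1$. Indeed, $u\tanh'u<\tanh u$ for $u>0$ gives $0<\nu V'(\nu)<V(\nu)$. The chaotic phase of Molgedey et al. (1992) is thus included.

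Put $\beta=\mathbf E[G\phi(\sqrt qG,\omega)]/\sqrt q$ and

$$\kappa=\mathbf E\big(\phi(\sqrt qG,\omega)-\beta\sqrt qG\big)^2=\frac q{g^2}\,(1-g^2\beta^2).$$

Since $\phi$ is bounded and $q>0$, we have $\kappa>0$ and hence $g|\beta|<1$. The linear network is stable even if the original one is chaotic.

**Theorem 2.** *Assume Eq. (6). There are constants $C,C_0$ and events $\mathcal G$, depending only on $J$ and of probability tending to one, on which*

$$\Sigma=\kappa\sum_{k\ge0}\beta^{2k}J^k(J^k)^T$$

*converges and such that, for large $N$ and all $C_0\log N\le s\le t\le N^{1/5}$,*

$$\mathbf E\Big[1_{\mathcal G}\,\big\|\langle h_th_s^T\rangle-(\beta J)^{t-s}\Sigma\big\|_F^2\Big]\le C.$$

For the kinetic Ising model, the relation between delayed and equal-time covariances was predicted by Mézard and Sakellariou (2011). The theorem also determines the effective dimension of the activity.

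**Corollary 1.** *For any $t=t(N)$ in this range and $R=\langle h_th_t^T\rangle$,*

$$\frac{(\operatorname{tr}R)^2}{N\operatorname{tr}R^2}\to1-g^4\beta^4\quad\text{in probability.}$$

For sign networks the limit is $1-4/\pi^2$. Both statements are proven in Appendix B.

## 4. Completing the Picture – Correlated Feed-Forward Layers

Gaussian rainbow networks (Guth et al., 2024) model trained NNs by letting the weight covariance of a layer depend on the preceding weights. As in Schröder et al. (2024), we treat a student and a teacher together, indexed by $\alpha,\gamma\in\{1,2\}$:

$$h_0^\alpha=x\sim\mathcal N(0,\Omega_0),\qquad h_\ell^\alpha=\phi_\ell^\alpha(W_\ell^\alpha h_{\ell-1}^\alpha).$$

The two networks have the same widths, all in $[N/K,KN]$. The activations are fixed Lipschitz functions and $\|\Omega_0\|\le K$. Given all earlier weights, the pairs of rows $(w_i^1,w_i^2)$ of layer $\ell$ are i.i.d. centered Gaussian with $\mathbf E\,w_i^\alpha(w_i^\gamma)^T=C_\ell^{\alpha\gamma}/N$. The matrices $C_\ell^{\alpha\gamma}$ have norm at most $K$ and may depend arbitrarily on the earlier weights.

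The linearized covariances start from $L_0^{\alpha\gamma}=\Omega_0$. At layer $\ell$, let $(G^1,G^2)$ be centered Gaussian with covariances $q_\ell^{\alpha\gamma}=N^{-1}\operatorname{tr}[(C_\ell^{\alpha\gamma})^TL_{\ell-1}^{\alpha\gamma}]$. Set

$$\beta_\ell^\alpha=\mathbf E(\phi_\ell^\alpha)'(G^\alpha),\qquad \kappa_\ell^{\alpha\gamma}=\mathbf E\,\phi_\ell^\alpha(G^\alpha)\phi_\ell^\gamma(G^\gamma)-\beta_\ell^\alpha\beta_\ell^\gamma q_\ell^{\alpha\gamma},$$

$$L_\ell^{\alpha\gamma}=\beta_\ell^\alpha\beta_\ell^\gamma\,W_\ell^\alpha L_{\ell-1}^{\alpha\gamma}(W_\ell^\gamma)^T+\kappa_\ell^{\alpha\gamma}\mathbb 1.$$

**Theorem 3.** *Suppose that in every layer $q_\ell^{\alpha\alpha}\ge1/K$ and $\mathbf E\,\phi_\ell^\alpha(G^\alpha)=0$. The latter is automatic for odd activations. Then, for every fixed depth $\ell$ and all $\alpha,\gamma$,*

$$\big\|\langle h_\ell^\alpha(h_\ell^\gamma)^T\rangle-L_\ell^{\alpha\gamma}\big\|_F$$

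*is bounded in probability as $N\to\infty$. If network 2 has further layers, the same holds for the cross-covariance when each such layer multiplies $L^{12}$ from the right by the transpose of its weight matrix, times its gain.*

The proof is given in Appendix C.

## 5. Discussion

In all three models, the non-linear residuals are uncorrelated to high accuracy. The correlations of order $N^{-1/2}$ therefore arise from linear propagation through the weights.

One part of the recurrent conjecture remains open. At strong coupling, our results do not cover the limit $t\to\infty$ at fixed $N$. Theorem 1 then requires a fixed time interval, and Theorem 2 stops at time $N^{1/5}$. Reaching the invariant measure would require control of rare metastable states, which our arguments do not provide.

## A. Linear Equivalence in Continuous Time

We first record the Gaussian expansions used in all three proofs.

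**Lemma 1.** *(a) Let $H\in C^2(\mathbb R^k)$ have polynomially bounded derivatives. Let $(Z,Z^*)$ be centered Gaussian with bounded variances and cross-covariance matrix $r$. Then $\mathbf EH(Z)$ is Lipschitz in the covariance of $Z$, and*

$$\mathbf E\,H(Z)H(Z^*)=\mathbf EH(Z)\,\mathbf EH(Z^*)+\mathbf E\nabla H(Z)^T\,r\;\mathbf E\nabla H(Z^*)+O(\|r\|^2).$$

*(b) Let $f:\mathbb R\to\mathbb R$ be measurable and polynomially bounded, and let $q$ lie in a compact subset of $(0,\infty)$. Let $(Z,Z^*)$ be Gaussian with means $\mu,\mu^*$, variances $\nu,\nu^*$ and covariance $r$. Suppose that $\mu^2$, $\mu^{*2}$, $|\nu-q|$, $|\nu^*-q|$ and $|r|$ are at most a sufficiently small $\epsilon$. Then $k=\mathbf E f(Z)f(Z^*)$ satisfies:*

1. *$k=O(\epsilon^3)$ if $f$ is odd and $\mathbf E\,Gf(\sqrt qG)=0$.*
2. *$k=O(\epsilon^2)$ if $f$ is even and $\mathbf Ef(\sqrt qG)=0$.*
3. *$k=\frac{a^2}4(\nu-q)(\nu^*-q)+\frac{a^2}2r^2+O(\epsilon^3)$, with bounded $a=a(f,q)$, if $\mu=\mu^*=0$ and $\mathbf Ef(\sqrt qG)=\mathbf E\,Gf(\sqrt qG)=0$.*

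*Proof.* Along a linear path of covariances, $\frac d{d\theta}\mathbf EH=\frac12\sum_{ij}\dot\Sigma_{ij}\mathbf E\,\partial_{ij}H$. This gives the Lipschitz bound. Applying it twice to the product along the cross-covariances $\theta r$, after mollifying $H$, gives the rest of (a).

In (b), the Gaussian density is smooth in its parameters and satisfies $\partial_rp=\partial_\mu\partial_{\mu^*}p$. With $D_j(\mu,\nu)=\partial_\mu^j\mathbf Ef(\mu+\sqrt\nu G)$, this yields

$$k=\sum_{j=0}^2\frac{r^j}{j!}D_j(\mu,\nu)D_j(\mu^*,\nu^*)+O(|r|^3). \tag{7}$$

In case 1, $D_0$ is odd in $\mu$ and $D_1(0,q)=0$, so $D_j=O(\epsilon^{(3-j)/2})$. In case 2, likewise, $D_j=O(\epsilon^{(2-j)/2})$. In case 3, take $a=D_2(0,q)$ and use $\partial_\nu D_0=D_2/2$ and $D_1=O(\epsilon)$. ∎

The bound on the probability of $\mathcal G$ follows from $\mathbf E\|J\|\le2g$ and Gaussian concentration. On $\mathcal G$, the filtered activity $y=\mathcal Kh$ solves $\dot y=-y+\phi(\xi+Jy)$, and $|y_i|\le\|\phi\|_\infty$. In case (b), its bounded solution exists and is unique by contraction. Off $\mathcal G$ we set $y=0$.

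Let $\lambda=1-K\|\phi'\|_\infty$. Suppose that $z$ is bounded, vanishes at $0$ in case (a), and solves $\dot z=-z+A(t)z+e$ with $\|A(t)\|\le K\|\phi'\|_\infty$. Gronwall's inequality gives

$$|z(t)|\le\int_{s\le t}e^{-\lambda(t-s)}|e(s)|\,ds. \tag{8}$$

In both cases, the measures $\pi_t=\delta_t+e^{-\lambda(t-s)}1_{s<t}\,ds$ on $I$ have uniformly bounded mass.

The *reservoir* is the network with neurons 1 and 2 removed. It has weights $J^0$ and solution $x^0,y^0$ on $\mathcal G^0=\{\|J^0\|\le K\}\supset\mathcal G$. For $a\in\{1,2\}$, let $u_a=(J_{ak})_{k\ge3}$ and $v_a=(J_{ka})_{k\ge3}$, and put

$$X_a=\xi_a+u_a\cdot y^0,\qquad Y_a=\mathcal K\phi(X_a).$$

Given the reservoirs of both runs, $(X_a,X_a^*)$ is centered Gaussian. The covariance of $X_a$ and its cross-covariance with $X_a^*$ are

$$Q(t,s)=\Gamma(t,s)+\tfrac{g^2}N\,y^0(t)\cdot y^0(s),\qquad r(t,s)=\tfrac{g^2}N\,y^0(t)\cdot y^{0*}(s).$$

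We call a matrix *tame* if it depends only on the reservoir and has norm at most $C$ on $\mathcal G^0$. For the rest of this appendix, $O(\cdot)$ denotes a bound in every $L^p$, $p<\infty$, uniformly in the time arguments. It is taken on $\mathcal G$ for expressions involving the full solution, and on $\mathcal G^0$ otherwise.

The main step is the next lemma. It uses Lemmas 3 and 4, which are proven independently below.

**Lemma 2.** *Let $\Delta(t)=f_t(x(t))$. Then*

$$\mathbf E\Big[1_{\mathcal G}\big(\|\langle\Delta(t)\Delta(s)^T\rangle-\kappa(t,s)\mathbb 1\|_F^2+\|\langle\Delta(t)\xi(s)^T\rangle\|_F^2\big)\Big]\le C.$$

*Proof.* By exchangeability, it suffices to bound the mean square of the $(1,2)$ entries by $CN^{-2}$ and that of the $(1,1)$ entries by $CN^{-1}$.

Let $\mathcal F$ be generated by both reservoirs, $v_1,v_2$ and $(J_{ab})_{a,b\le2}$. Given $\mathcal F$, the two *packets* $(u_a,\xi_a,\xi_a^*)$, $a=1,2$, are independent. By Lemmas 4 and 1(a), $\mathbf E[f_t'(X_a(t))|\mathcal F]=O(N^{-1/2})$. As $f_t$ and $f_t''$ are odd, Lemma 1(a) gives

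$$\mathbf E[f_t(X_a(t))f_t(X_a^*(t))\,|\,\mathcal F]=O(N^{-1}), \tag{9}$$

$$\mathbf E[f_t'(X_a(t))f_t'(X_a^*(t))\,|\,\mathcal F]=O(N^{-1}). \tag{10}$$

*Off-diagonal entries.* Insert Lemma 3 into $\Delta_1(t)\Delta_2(s)$ and expand. Up to $O(N^{-1})$, we obtain the term $Z_0=f_t(X_1(t))f_s(X_2(s))$, the $\pi_t(d\tau)$-integrals of

$$Z_b=f_t'(X_1(t))\,F_{1b}(t,\tau)\,Y_b(\tau)\,f_s(X_2(s)),\qquad b=1,2,$$

and two analogous terms with the neurons exchanged. By Eq. (4) and Minkowski's inequality, it suffices to show $\mathbf E[Z_bZ_b^*|\mathcal F]=O(N^{-2})$ for $b=0,1,2$. Each of these expectations factorizes over the packets.

For $Z_0$, both factors are $O(N^{-1})$ by Eq. (9). For $Z_1$, the first factor is $O(N^{-1})$ because $F_{11}=O(N^{-1/2})$, and the second is $O(N^{-1})$ by Eq. (9).

For $Z_2$, the second factor is bounded. The first is $\mathbf E[FF^*H|\mathcal F]$, where $F=F_{12}(t,\tau)$ and $H=f_t'(X_1(t))f_t'(X_1^*(t))$. If $\tau=t$, then $F=F^*=J_{12}$ and Eq. (10) suffices. If $\tau<t$, then $F=u_1\cdot Mv_2$ with $M$ tame. Two Gaussian integrations by parts give, conditionally on $\mathcal F$,

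$$\mathbf E[FF^*H]=\mathbf E[FF^*]\,\mathbf EH+\sum_{U,U'}\operatorname{Cov}(F,U)\operatorname{Cov}(F^*,U')\,\mathbf E\,\partial_U\partial_{U'}H,$$

where $U,U'$ range over $X_1(t),X_1^*(t)$. The first term is $O(N^{-2})$ by Eq. (10). Each covariance has the form $g^2N^{-1}y^0(t)\cdot Mv_2$, with $y^0$ and $M$ taken from either run. Given the reservoirs, this is a centered Gaussian with standard deviation at most $C/N$. The second derivatives of $H$ are bounded, so the sum is $O(N^{-2})$ too.

For $\Delta_1(t)\xi_2(s)$, replace $f_s(X_2(s))$ by $\xi_2(s)$. The exchanged terms are absent, the second factor vanishes for $Z_0$ and $Z_1$, and $Z_2$ is treated as before.

*Diagonal entries.* Up to $O(N^{-1/2})$, these equal $\langle Z\rangle$ with

$$Z=f_t(X_1(t))f_s(X_1(s))-\kappa(t,s)\qquad\text{or}\qquad Z=f_t(X_1(t))\xi_1(s).$$

In both cases $\mathbf E[Z|\mathcal F]=O(N^{-1/2})$ by Lemma 4. In the second, this mean equals $\Gamma(t,s)\mathbf E[f_t'(X_1(t))|\mathcal F]$. Moreover, $Z$ is an even function of a centered Gaussian vector, so its expected gradient vanishes. Lemma 1(a) gives $\mathbf E[ZZ^*|\mathcal F]=O(N^{-1})$. ∎

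*Proof of Theorem 1.* We have exactly $h=\beta J\mathcal Kh+n$ with $n=\beta\xi+\Delta$. Since $|\beta|\le\|\phi'\|_\infty$, solving this linear equation on $\mathcal G$ gives

$$h(t)=\int P(t,\tau)\,n(\tau)\,\pi_t(d\tau),$$

where $P$ depends only on $J$ and $\|P\|\le C$. The same formula gives $\tilde h$ from $\tilde n=\beta\xi+\zeta$. By Lemma 2, $\|\langle n(\tau)n(\tau')^T\rangle-\langle\tilde n(\tau)\tilde n(\tau')^T\rangle\|_F$ is bounded in $L^2$ on $\mathcal G$. Minkowski's inequality concludes the proof. ∎

### A.1. Expansion around the Reservoir

**Lemma 3.** *We have $|(y_k)_{k\ge3}-y^0|=O(1)$ and, for $a=1,2$,*

$$x_a(t)=X_a(t)+\sum_{b=1}^2\int F_{ab}(t,\tau)Y_b(\tau)\,\pi_t(d\tau)+O(N^{-1}).$$

*Here $F_{ab}(t,t)=J_{ab}$, and $F_{ab}(t,\tau)=u_a\cdot M(t,\tau)v_b$ with $M$ tame for $\tau<t$. In particular, $F_{ab}$ and $x_a-X_a$ are $O(N^{-1/2})$.*

*Proof.* In the full network, the reservoir neurons receive the extra input $\iota=v_1y_1+v_2y_2$. Let $U(t,s)$ be the propagator of $-\mathbb 1+\operatorname{diag}(\phi'(x^0))J^0$, so that $\|U(t,s)\|\le e^{-\lambda(t-s)}$. With products of vectors taken entrywise, define

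$$y^{(1)}(t)=\int_{s\le t} U(t,s)\,\phi'(x^0(s))\,\iota(s)\,ds,\qquad x^{(1)}=J^0y^{(1)}+\iota,$$

$$y^{(2)}(t)=\frac12\int_{s\le t} U(t,s)\,\phi''(x^0(s))\,x^{(1)}(s)^2\,ds,\qquad x^{(2)}=J^0y^{(2)}.$$

Let $\|\cdot\|_p$, $p\ge2$, be the $L^p$ norm conditional on the reservoir.

Both first-order terms have the form $\sum_b\int Mv_b\,y_b(s)\,\pi_t(ds)$ with $M$ tame. The entries of $Mv_b$ are centered Gaussian with variance at most $C/N$, and $y_b$ is bounded. Hence $\|x_k^{(1)}\|_p+\|y_k^{(1)}\|_p\le C_pN^{-1/2}$.

Both second-order terms are integrals, against deterministic measures of bounded mass, of expressions

$$y_b(s_1)y_{b'}(s_2)\,\Theta,\qquad \Theta=M_0\big[(M_1v_b)(M_2v_{b'})\big],$$

with tame $M_i$. We have $\sum_k\|\Theta_k\|_2^2\le C/N$. Each $\Theta_k$ is a quadratic polynomial in Gaussians, so hypercontractivity gives $\|\Theta_k\|_p\le C_p\|\Theta_k\|_2$. By Minkowski's inequality,

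$$\sum_k\big(\|x_k^{(2)}\|_p^2+\|y_k^{(2)}\|_p^2\big)\le C_p/N.$$

As $\Theta$ is independent of $u_a$, also $u_a\cdot\Theta=O(N^{-1})$. Bounding $y_b,y_{b'}$ by constants yields $u_a\cdot y^{(2)}=O(N^{-1})$.

By Taylor's theorem, the remainder $z=(y_k)_{k\ge3}-y^0-y^{(1)}-y^{(2)}$ satisfies

$$\dot z=-z+\big[\phi(\bar x+J^0z)-\phi(\bar x)\big]+e,\qquad |e_k|\le C\big(|x_k^{(1)}|^3+|x_k^{(1)}x_k^{(2)}|+|x_k^{(2)}|^2\big),$$

where $\bar x=x^0+x^{(1)}+x^{(2)}$. The bounds above give $\sum_k\|e_k\|_p^2\le C_pN^{-2}$. By Eq. (8), $|z|=O(N^{-1})$, and so $|u_a\cdot z|\le|u_a||z|=O(N^{-1})$. The first claim follows as well.

Substituting into $x_a=\xi_a+\sum_{b\le2}J_{ab}y_b+u_a\cdot(y_k)_{k\ge3}$ proves the expansion with $y_b$ in place of $Y_b$. This version implies $x_b-X_b=O(N^{-1/2})$ and therefore $y_b-Y_b=O(N^{-1/2})$. Replacing $y_b$ by $Y_b$ thus costs $O(N^{-1})$. ∎

### A.2. Self-Averaging of the Overlaps

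**Lemma 4.** *Eq. (2) has a unique solution among bounded continuous covariance kernels. Moreover, $Q-c=O(N^{-1/2})$ and $r=O(N^{-1/2})$.*

*Proof.* By the interpolation formula, $\Phi[c](t,s)$ is Lipschitz in $(c(t,t),c(t,s),c(s,s))$ for the maximum norm, with constant $\Lambda=\|\phi'\|_\infty^2+\|\phi\|_\infty\|\phi''\|_\infty$. In case (b), the right side of Eq. (2) is therefore a contraction. In case (a), let $d(t)$ be the distance of two kernels on $[0,t]^2$. Their images have distance at most $2g^2\Lambda\int_0^td(s)\,ds$ there. Picard iteration and Gronwall's inequality give existence and uniqueness. In both cases, a kernel solving Eq. (2) up to a uniform error $\epsilon$ lies within $C\epsilon$ of $c$.

By Eq. (8), changing $(J^0,\xi)$ to $(\hat J^0,\hat\xi)$ within $\mathcal G^0$ changes $y^0(t)$ by at most

$$C\big(\sup_s|\xi(s)-\hat\xi(s)|+\sqrt N\,\|J^0-\hat J^0\|_F\big).$$

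Since $|y^0|\le C\sqrt N$ and $\Gamma$ is bounded, $Q$ and $r$ are $CN^{-1/2}$-Lipschitz in $\sqrt NJ^0$ and in the Cameron–Martin norm of the noise. At fixed $J^0$, Gaussian concentration places them within $O(N^{-1/2})$ of their noise averages. By oddness $\langle y^0\rangle=0$, which proves the claim for $r$.

Extend $\langle Q(t,s)\rangle$ from $\mathcal G^0$ to all matrices with the same Lipschitz constant, and apply concentration again. This places $Q(t,s)$ within $O(N^{-1/2})$ of a constant. By the first claim of Lemma 3 and exchangeability, the constant can be taken to be $\bar c(t,s)=\Gamma(t,s)+g^2\mathbf E\,y_1(t)y_1(s)$.

Finally, $y_1-Y_1=O(N^{-1/2})$, and $X_1$ has conditional covariance $Q$. Hence

$$\bar c=\Gamma+g^2(\mathcal K\otimes\mathcal K)\Phi[\bar c]+O(N^{-1/2}),$$

and the first paragraph gives $\bar c-c=O(N^{-1/2})$. ∎

## B. Long Times in Discrete Time

Let $T=\lfloor N^{1/5}\rfloor$ and $m(u)=\mathbf E\phi(u,\omega)$. Define $\beta_t$ like $\beta$, with $q_t$ in place of $q$. An index $a$ specifies one of the two runs and a time $t(a)$. We write $a+k$ for the index $k$ steps later in the same run. Put

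$$Q_{ab}=\tfrac{g^2}N\,h_a\cdot h_b,\qquad E_{ab}=Q_{ab}-q_{t(a)}\delta_{ab}.$$

Let $\mathcal F_t$ be generated by the $h_a$ with $t(a)\le t$ and the $x_b$ with $t(b)<t$. Let $P_t$ project onto the span of the $h_b$ with $t(b)<t$.

We use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011): given $\mathcal F_t$, the matrix $J$ has the law of $JP_t+\tilde J(\mathbb 1-P_t)$, with $\tilde J$ an independent copy. The pairs $(x_{t,i},x_{t,i}^*)$ are thus conditionally independent over $i$ and Gaussian. For $t(a)=t(a')=t$, their means and covariances are

$$\mu_a=JP_th_a,\qquad Q_{aa'}-\tfrac{g^2}N\,P_th_a\cdot P_th_{a'}. \tag{11}$$

**Lemma 5.** *For $t\le T$ there are events $\mathcal E_t\in\mathcal F_t$, of probability $1-e^{-\Omega(\log^2N)}$, with the following properties. On $\mathcal E_t$, for $t(a)=t$,*

$$|\mu_a|_\infty\le N^{-1/4},\qquad |P_th_a|^2/N\le N^{-1/2}.$$

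*For $t(a),t(b)\le t$, we have $|E_{ab}|\le\eta:=N^{-1/2}\log^2N$ on $\mathcal E_t$, and $\|1_{\mathcal E_t}E_{ab}\|_p\le C_pN^{-1/2}$.*

*Proof.* If a variable is first revealed in $\mathcal F_{s+1}$, its *innovation* is its deviation from its mean given $\mathcal F_s$. Here $\mathcal F_{-1}$ is trivial. Let $\mathcal E_t$ be the event that all innovations revealed by $\mathcal F_t$ satisfy the following bounds in absolute value:

- $\log N$ for the entries of the $x_b$;
- $N^{-1/2}\log N$ for the $Q_{ab}$, whose innovations we call $M_{ab}$;
- $N^{-1/2}\log^2N$ for the $x_b\cdot h_c/N$.

By Hoeffding's inequality, $\|M_{ab}\|_p\le C_pN^{-1/2}$.

We prove the pointwise claims by induction on $t$. They hold for $t=0$, where $E_{ab}=M_{ab}$. Assume that they hold before time $t$ and that $|E_{ab}|\le\eta$ up to time $t$. In particular, $|x_b|_\infty\le2\log N$ for $t(b)<t$.

*Projections.* For $t(a)=t$, write $P_th_a=\sum_{t(b)<t}\alpha_{ab}h_b$. The normal equations $\sum_cQ_{bc}\alpha_{ac}=Q_{ab}$ are diagonally dominant, because $T\eta\to0$ and $\inf_sq_s>0$. Hence

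$$|\alpha_{ab}|\le C\eta,\qquad \alpha_{ab}=E_{ab}/q_{t(b)}+O(T\eta^2). \tag{12}$$

It follows that $|P_th_a|^2/N\le CT\eta^2\le N^{-1/2}$. Since $\mu_a=\sum_b\alpha_{ab}x_b$, also $|\mu_a|_\infty\le CT\eta\log N\le N^{-1/4}$.

Given $\mathcal F_t$, each new inner product is an average of independent variables. Their sub-Gaussian norms are $O(1)$ for $Q_{ab}$ and $O(\log N)$ for $x_b\cdot h_c/N$. A union bound shows that $\mathcal E_t\setminus\mathcal E_{t+1}$ has probability $e^{-\Omega(\log^2N)}$.

*Mixed inner products.* For $t(b)<t$ and $t(c)\le t$, we claim

$$x_b\cdot h_c/N=\beta_{t(b)}q_{t(b)}1_{c=b+1}+O(N^{-1/4}\log N). \tag{13}$$

It suffices to check the conditional means. If $t(c)\le t(b)$, the mean is $\mu_b\cdot h_c/N$. If $t(c)>t(b)+1$, then $x_b$ is known, and each entry of $h_c$ has conditional mean $O(N^{-1/4})$ because $m$ is odd. If $t(c)=t(b)+1$, each summand has a mean that is smooth in the parameters (11). At zero means and covariance $q_{t(b)}\mathbb 1$ it equals the stated main term.

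*One time step.* Let $t(a)=t$. As $m$ is odd, $\mathbf E[h_{a+1,i}|\mathcal F_t]=\beta_t\mu_{a,i}+O(N^{-1/2})$. For $t(c)\le t$, this gives

$$\mathbf E[Q_{a+1,c}|\mathcal F_t]=g^2\beta_t\sum_b\alpha_{ab}\,x_b\cdot h_c/N+O(N^{-1/2}).$$

Insert Eqs. (12) and (13), noting that $T\eta N^{-1/4}\log N=o(N^{-1/2})$. If $t(c)=0$, we obtain $E_{a+1,c}=M_{a+1,c}+O(N^{-1/2})$. If $c=b+1$, we obtain

$$E_{a+1,b+1}=\gamma_{ab}E_{ab}+M_{a+1,b+1}+O(N^{-1/2}), \tag{14}$$

with $\gamma_{ab}=g^2\beta_{t(a)}\beta_{t(b)}$. For $t(b)=t$ and $b\ne a$, the same relation follows from Eq. (7) with $f=m$. For $b=a$ it holds with $\gamma_{aa}=V'(q_t)$, because $u\mapsto\mathbf E\phi(u,\omega)^2$ is even and the means enter only quadratically.

By Eq. (6) and $g|\beta|<1$, there are $\theta<1$ and $t_0$ such that $|\gamma_{ab}|\le\theta$ whenever both times exceed $t_0$. All $\gamma_{ab}$ are bounded. Iterating Eq. (14) until one index reaches time zero gives, up to time $t+1$,

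$$|E_{ab}|\le C\sum_{k=0}^{\min(t(a),t(b))}\theta^k\big(|M_{a-k,b-k}|+N^{-1/2}\big).$$

On $\mathcal E_{t+1}$ this is at most $CN^{-1/2}\log N\le\eta$, which closes the induction. Minkowski's inequality gives the $L^p$ bound. ∎

*Proof of Theorem 2.* By Eq. (6), $|q_t-q|\le N^{-1/2}$ for $t\ge t_1=\lceil C\log N\rceil$. Fix $t_1\le t<T$ and put $\Delta=h_{t+1}-\beta x_t$.

On $\mathcal E_t$, Lemma 1(b) applies conditionally to every pair $(x_{t,i},x_{t,i}^*)$, with a common $\epsilon$ satisfying $\|1_{\mathcal E_t}\epsilon\|_p\le C_pN^{-1/2}$. We use case 1 for $m(u)-\beta u$ and case 2 for $\mathbf E(\phi(u,\omega)-\beta u)^2-\kappa$. This yields

$$k_i:=\mathbf E[\Delta_i\Delta_i^*|\mathcal F_t]=O(\epsilon^3),\qquad \mathbf E[(\Delta_i^2-\kappa)(\Delta_i^{*2}-\kappa)|\mathcal F_t]=O(\epsilon^2).$$

The complement of $\mathcal E_t$ contributes $o(1)$ below, since all moments involved are polynomial in $N$. By Eq. (4) and conditional independence over $i$, for $s\le t$,

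$$\mathbf E\|\langle\Delta h_s^T\rangle\|_F^2=\mathbf E\Big[(h_s\cdot h_s^*)\sum_ik_i\Big]\le C\,N^{1/2}\cdot N\cdot N^{-3/2}=C,$$

$$\mathbf E\|\langle\Delta\Delta^T\rangle-\kappa\mathbb 1\|_F^2\le C\,(N^2\cdot N^{-3}+N\cdot N^{-1})\le C'.$$

Bai and Yin (1986) proved $\limsup_N\|J^k\|\le(k+1)g^k$ almost surely for each fixed $k$. Choose $k$ with $(k+1)(g|\beta|)^k<1/2$. Let $A=\beta J$ and $\mathcal G=\{\|J\|\le3g,\ \|A^k\|\le1/2\}$. This event has probability tending to one, and on it $\|A^j\|\le C2^{-j/k}$ for all $j$.

For $R_{t,s}=\langle h_th_s^T\rangle$, the identity $h_{t+1}=Ah_t+\Delta$ now gives

$$R_{t+1,t+1}=AR_{t,t}A^T+\kappa\mathbb 1+O(1),\qquad R_{t+1,s}=AR_{t,s}+O(1),$$

with errors measured in root mean square Frobenius norm on $\mathcal G$. We have $\Sigma=A\Sigma A^T+\kappa\mathbb 1$ and $\|R_{t_1,t_1}-\Sigma\|_F\le CN$. Iterating the first relation gives $R_{s,s}=\Sigma+O(1)$ for $s\ge C_0\log N$. Iterating the second proves the theorem. ∎

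*Proof of Corollary 1.* By Theorem 2 we may replace $R$ by $\Sigma$. Normalized traces of words in $J/g$ and $J^T/g$ converge in probability to the number of non-crossing pairings of the letters $J$ with the letters $J^T$. This number is $1$ for $J^k(J^k)^T$ and $1+\min(k,l)$ for $J^k(J^k)^TJ^l(J^l)^T$. On $\mathcal G$ the series for $\Sigma$ converges geometrically, uniformly in $N$. With $\rho=g^2\beta^2$ we obtain

$$\frac{\operatorname{tr}\Sigma}N\to\frac\kappa{1-\rho},\qquad \frac{\operatorname{tr}\Sigma^2}N\to\frac{\kappa^2}{(1-\rho)^2(1-\rho^2)}.\qquad∎$$

## C. On Correlated Layers

*Proof of Theorem 3.* We show by induction that three quantities are bounded in probability: the Frobenius errors, the Lipschitz constants of $x\mapsto h_\ell^\alpha$, and $|\langle h_\ell^\alpha\rangle|$. This is clear for $\ell=0$.

Condition on earlier weights for which all three are at most $B$ at layer $\ell-1$. Constants may now depend on $B$. We write $h^\alpha=h_{\ell-1}^\alpha$ and drop the index $\ell$ elsewhere.

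*Overlaps.* We use the Gaussian Poincaré inequality $\|F-\langle F\rangle\|_p\le C_p\|\,|\nabla F|\,\|_p$. It gives $\|\langle h^\alpha(h^\alpha)^T\rangle\|\le C$ and $\|\,|h^\alpha|\,\|_p\le C_p\sqrt N$. Define

$$Q^{\alpha\gamma}=h^\alpha\cdot C^{\alpha\gamma}h^\gamma/N,\qquad r^\alpha=h^\alpha\cdot C^{\alpha\alpha}h^{\alpha*}/N.$$

The variables $Q^{\alpha\gamma}-q^{\alpha\gamma}$, $r^\alpha$ and $h^\alpha\cdot h^{\alpha*}/N$ have gradients $O(N^{-1/2})$ in every $L^p$. The mean of the first is at most $B\|C^{\alpha\gamma}\|_F/N$ in absolute value, and the other two have means $O(1/N)$. All three are therefore $O(N^{-1/2})$ in every $L^p$.

Let $f^\alpha(u)=\phi^\alpha(u)-\beta^\alpha u$ and $\Delta^\alpha=f^\alpha(W^\alpha h^\alpha)$. Case 3 of Lemma 1(b) gives

$$k^\alpha:=\mathbf E[\Delta_i^\alpha\Delta_i^{\alpha*}|x,x^*]=\tfrac{a^2}4(Q^{\alpha\alpha}-q^{\alpha\alpha})(Q^{\alpha\alpha*}-q^{\alpha\alpha})+\tfrac{a^2}2(r^\alpha)^2+O(\epsilon^3), \tag{15}$$

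with $\|\epsilon\|_p\le C_pN^{-1/2}$. This remains true when $\epsilon$ is not small, because $|k^\alpha|\le C(1+\epsilon)$.

*Means and off-diagonal entries.* By Eq. (4) and the independence of different rows,

$$\mathbf E|\langle\Delta^\alpha\rangle|^2\le CN\,\mathbf E|k^\alpha|\le C,\qquad \mathbf E\langle\Delta_i^\alpha\Delta_j^\gamma\rangle^2=\mathbf E\,k^\alpha k^\gamma\le CN^{-2}\quad(i\ne j).$$

*Diagonal entries.* Regard $\langle\Delta_i^\alpha\Delta_i^\gamma\rangle$ as a function of the $i$-th pair of rows. Its gradient consists of $\langle(f^\alpha)'f^\gamma h^\alpha\rangle$ and the symmetric term. For any scalar $Z$ we have $|\langle Zh^\alpha\rangle|^2\le C\langle Z^2\rangle$, so the gradient has bounded second moment. The rows have covariance of norm at most $2K/N$, and the Poincaré inequality gives variance $O(1/N)$.

The mean is $\langle\Psi(Q)\rangle$, where $\Psi(Q)=\mathbf Ef^\alpha(G^\alpha)f^\gamma(G^\gamma)$ is evaluated at covariance $Q$. The function $\Psi$ is locally Lipschitz in the two standard deviations. Its derivative in the correlation coefficient is their product times $\mathbf E(f^\alpha)'(f^\gamma)'$, and it grows at most linearly in $Q$. Since $q^{\alpha\alpha}\ge1/K$, we get $|\Psi(Q)-\Psi(q)|\le C\|Q-q\|$. As $\Psi(q)=\kappa^{\alpha\gamma}$, we conclude

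$$\mathbf E\|\langle\Delta^\alpha(\Delta^\gamma)^T\rangle-\kappa^{\alpha\gamma}\mathbb 1\|_F^2\le C. \tag{16}$$

*Correlation with the preceding layer.* Put $u=(C^{\alpha\alpha})^{1/2}h^\alpha$. Eqs. (4) and (15) give

$$\mathbf E\|\langle\Delta^\alpha(h^\gamma)^T\rangle\|_F^2\le CN\,\big|\langle(Q^{\alpha\alpha}-q^{\alpha\alpha})h^\gamma\rangle\big|^2+\frac CN\sum_j\|\langle h_j^\gamma uu^T\rangle\|_F^2+C.$$

The first term is at most $CN\langle(Q^{\alpha\alpha}-q^{\alpha\alpha})^2\rangle\le C$. For the second, let $\|A\|_F=1$. By the Poincaré inequality, $u^TAu$ has variance at most $C\langle|(A+A^T)u|^2\rangle\le C$, while $|\langle u^TAu\rangle|\le C\sqrt N$. Taking the supremum over $A$ shows

$$\|\langle h_j^\gamma uu^T\rangle\|_F\le C+C\sqrt N\,|\langle h_j^\gamma\rangle|.$$

Since $|\langle h^\gamma\rangle|\le B$, the squares sum to $O(N)$. Thus

$$\mathbf E\|\langle\Delta^\alpha(h^\gamma)^T\rangle\|_F^2\le C. \tag{17}$$

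*Conclusion.* We have $h_\ell^\alpha=\beta^\alpha W^\alpha h^\alpha+\Delta^\alpha$, and $\|W^\alpha\|$ is bounded in probability. Together with the bound on $\langle\Delta^\alpha\rangle$, this controls the new Lipschitz constants and means. Expanding $\langle h_\ell^\alpha(h_\ell^\gamma)^T\rangle$ and applying Markov's inequality to Eqs. (16) and (17) controls the new Frobenius errors.

If only network 2 continues, the same induction applies to it alone. Eq. (17), with the final layer of network 1 as $h^\gamma$, then gives the statement on the cross-covariance. ∎
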